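# ON BUILDING RANDOM VECTORS OF A GIVEN DISTRIBUTION

Claude

*Autonomous unpublished manuscript*

Let $(X_t)_{t\ge1}$ be independent with a common atomless distribution $m$, and let $f$ be a probability density with respect to $m^n$. We pick distinct terms of the sequence, without altering them, and group them into independent $n$-tuples having exactly the density $f$. The first $j$ tuples can almost surely be taken from the first $O(j)$ terms if and only if every $k$-dimensional marginal of $f$ is in $L^{k/(k-1)}$. The least long-run number of terms per tuple is then the $L^\infty$ norm of the sum of the one-dimensional marginals. For a single tuple and $0<p<1$, a stopping time with finite $p$th moment exists if and only if the marginals are in the Lorentz spaces $L^{k/(k-p),1}$. For a finite mean, $L^{k/(k-1)}$ is necessary and $L^{k/(k-1),1}$ is sufficient, both being read as $L^\infty$ when $k=1$.

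*Key words and phrases.* Monte-Carlo methods, exact sampling, stopping times, $U$-statistics, Lorentz spaces.

## 1. Introduction.

Letac [7] gave the following form to Von Neumann's problem [11] of producing a prescribed distribution from random numbers. One reads independent variables $X_1,X_2,\dots$ of distribution $m$ up to a stopping time $T$, selects $n$ of them, and applies a function to the selected vector. Everything therefore depends on which distributions the selected vector can have, and at what price.

Letac answered this for $n=1$, the selected term being $X_T$. If $m$ has no atoms, the least value of $E(T)$ giving the distribution $f\,dm$ is $\|f\|_\infty$. This is the classical lower bound for rejection methods [2]. We treat here an arbitrary $n$.

Let $(I,\mathscr B,m)$ be a probability space without atoms, and let $\mathscr F_t$ be generated by $X_1,\dots,X_t$. Let $f$ be a probability density on $(I^n,m^n)$. Absolute continuity is no restriction, since any vector of distinct selected terms has a density. For nonempty $J\subset[n]=\{1,\dots,n\}$, let $f_J$ be the marginal density of the coordinates in $J$, and write $f_i$ for $f_{\{i\}}$. Marginals are always defined pointwise, by integration.

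We denote by $S(f)$ the set of finite stopping times $T$ for which there are distinct $\mathscr F_T$-measurable indices $N_1,\dots,N_n\le T$ such that $Y=(X_{N_1},\dots,X_{N_n})$ has density $f$.

A Monte-Carlo computation needs many such vectors. We call *supply* of $f$ an array of random indices $(N_{j,i})_{j\ge1,\,i\le n}$, all distinct, such that the vectors
$$Y_j=(X_{N_{j,1}},\dots,X_{N_{j,n}}),\qquad j=1,2,\dots,$$
are independent with density $f$. Let $M_j$ be the largest index in the first $j$ rows. The supply is *sequential*, with times $T_1\le T_2\le\cdots$, if these are finite stopping times, row $j$ is $\mathscr F_{T_j}$-measurable, and $M_j\le T_j$.

Put
$$c(f)=\|f_1+\dots+f_n\|_\infty,$$
and consider the condition

**(H)** *$f_J\in L^{k/(k-1)}(m^k)$ for every nonempty $J$, where $k=|J|$ and the space is $L^\infty$ for $k=1$.*

Our main result is contained in Theorems 1 and 3.

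- If (H) fails, every supply has $\limsup M_j/j=\infty$ almost surely.
- If (H) holds, every supply has $\liminf M_j/j\ge c(f)$, and some sequential supply has $T_j/j\to c(f)$, almost surely.

Thus the dependence between the coordinates costs either nothing or infinitely much in the long run. For instance, independent standard normal variables can be regrouped into exactly independent Gaussian vectors with any nonsingular correlation matrix, and only a vanishing proportion of them is wasted. Ordinary rejection is impossible there, because $f$ is unbounded.

For a single vector, Theorems 2 and 4 determine the least value of $E(T^p)$, $0<p<1$, up to a factor depending only on $n$ and $p$. For $p=1$ they give a necessary condition and a slightly stronger sufficient one. Section 5 shows that the distributions of the functions $f_J$ alone cannot close this gap. As in [7], we count the terms read, and not the arithmetic done on them.

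The case $n=1$ has been much studied since [7]. Letac's construction reappeared in [5]. The exponent $1/(1-p)$ for moments of order $p$ occurs in Liu and Verdú [8], and approximate sampling is treated in [1].

For dependent coordinates, the closest earlier tool is the soft local time of Popov and Teixeira [10]. It embeds a process in a Poisson sample through its successive conditional densities, and it leads one to expect the constant $c(f)$ when these are well behaved. It does not give the criterion (H). The theorems on spread measures [4], [9] find, with high probability, a point of the support in a sample of fixed size, under uniform bounds on all marginals.

We borrow from [9] the device of hiding a vector among independent terms and drawing it again from its conditional distribution. Keeping a store which stays independent of the past outputs is a familiar idea for random bits; see [3].

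## 2. Inequalities.

In the first theorem the indices may depend on the whole sequence, and on additional randomness.

**THEOREM 1.** *For every supply of $f$, almost surely:*

(i) $\liminf M_j/j\ge c(f)$;

(ii) $\limsup M_j/j=\infty$ *if* (H) *fails.*

**PROOF.** For $B\in\mathscr B$, since the indices are distinct,
$$\sum_{l\le j}\sum_{i\le n}\mathbf 1_B(X_{N_{l,i}})\le\sum_{t\le M_j}\mathbf 1_B(X_t).$$
If $m(B)>0$, the strong law applied to both sides gives $\int_B\sum_i f_i\,dm\le m(B)\liminf M_j/j$. Taking $B=\{\sum f_i>a\}$, with $a<c(f)$ rational, we get (i). This also proves (ii) when some $f_i$ is unbounded.

Now fix $J$ with $k=|J|\ge2$. For positive numbers $K$ and $r$, define on $I^k$
$$z=\min\bigl(K^{-1}f_J^{1/(k-1)},\,r\bigr),\qquad \zeta=\int z\,f_J\,dm^k .$$
Let $V(a)$ be the number of $k$-tuples $(t_1,\dots,t_k)$ of distinct indices such that
$$\max_i t_i\le a\,z(X_{t_1},\dots,X_{t_k}).$$
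At most $s^k$ tuples have all their indices $\le s$, and $z^{k-1}\le K^{1-k}f_J$. Hence
$$E\,V(a)\le a^k\int z^k\,dm^k\le a^kK^{1-k}\zeta. \tag{2.1}$$

Let $z_j$ be the value of $z$ at the $J$-coordinates of $Y_j$, and let $Q$ be the number of $j$ with $z_j\ge j$. It is a sum of independent indicators, and $\zeta-1\le E(Q)\le\zeta$. On the event $G_a=\{M_j\le aj\text{ for all }j\}$ we have $Q\le V(a)$.

Suppose that $f_J\notin L^{k/(k-1)}$, and let $r\to\infty$. Then $\zeta\to\infty$, so $Q/\zeta\to1$ in $L^2$, and (2.1) gives $P(G_a)\le a^kK^{1-k}$. Since $K$ is arbitrary, $P(G_a)=0$ for every $a$. ∎

To state the next result we need two definitions. For $u\ge0$ on $I^k$ and $0<p\le1$, put
$$\Lambda_p(u)=\int_0^\infty m^k(u>s)^{1-p/k}\,ds\qquad(0^0=0).$$
Up to a constant factor this is the norm of $L^{k/(k-p),1}$. It equals $\|u\|_\infty$ when $k=p=1$. It is homogeneous of degree one, and is at least $\int u\,dm^k$.

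Put also, for $t>0$ and $k=|J|$,
$$\varphi_J(t)=\int_0^\infty\min\bigl(t^{-k},\,m^k(f_J>s)\bigr)\,ds .$$
As $m$ has no atoms, $\varphi_J(t)$ is the maximum of $\int_Bf_J\,dm^k$ over the sets $B$ with $m^k(B)\le t^{-k}$. It is continuous and decreases to $0$. Fubini's theorem gives, for $p<k$,
$$\int_0^\infty\varphi_J(t)\,t^{p-1}dt=\frac{k}{p(k-p)}\,\Lambda_p(f_J). \tag{2.2}$$

**THEOREM 2.** *Let $T\in S(f)$, let $J$ be nonempty, and $k=|J|$. Then*

(i) $c(f)\le E(T)$ *and* $\|f_J\|_{k/(k-1)}\le12\,E(T)$;

(ii) $\Lambda_p(f_J)\le 64(1-p)^{-1}E(T^p)$ *for* $0<p<1$.

**PROOF.** (i) Suppose $\tau=E(T)<\infty$. Repeating the rule on successive stretches of the sequence gives independent copies $(T^{(j)},Y_j)$ of $(T,Y)$. They form a supply with $M_j\le S_j=T^{(1)}+\dots+T^{(j)}$. Theorem 1 gives $c(f)\le\tau$, which also settles $k=1$.

For $k\ge2$, keep the notation of the last proof. If
$$z_j\ge j,\qquad T^{(j)}\le\tau z_j,\qquad S_{j-1}\le2\tau j,$$
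then row $j$ contributes to $V(3\tau)$. The third event is independent of the first two, and has probability at least $\frac12$. Moreover $E(z_1;\,T^{(1)}>\tau z_1)\le1$. Therefore
$$E\,V(3\tau)\ge\tfrac12\bigl[E(z_1;\,T^{(1)}\le\tau z_1)-1\bigr]\ge\tfrac12(\zeta-2).$$
Choose $K$ with $K^{k-1}=4(3\tau)^k$. Then (2.1) gives $\zeta\le4$. Letting $r\to\infty$ we obtain $\int f_J^{k/(k-1)}dm^k\le4K$, and $(4K)^{(k-1)/k}=12\tau$.

(ii) Let $t\ge1$ and $\theta=E\min(T,t)$. Take $B$ with $m^k(B)\le(32t)^{-k}$, and let $q$ be the probability that $T\le t$ and the $J$-coordinates of $Y$ fall in $B$.

Run the rule $r=\lceil t/\theta\rceil$ times in succession, abandoning each run after $\lfloor t\rfloor$ terms. The total length has mean at most $2t$, so it exceeds $8t$ with probability at most $\frac14$. The probability that some $k$-tuple of distinct terms with indices $\le8t$ lies in $B$ is also at most $\frac14$. Hence $(1-q)^r\ge\frac12$, and $q\le1/r\le\theta/t$. Since $P(T>t)\le\theta/t$, we get
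$$\varphi_J(32t)\le 2t^{-1}E\min(T,t).$$
This is trivial for $t<1$. Multiplying by $t^{p-1}$ and integrating, we find from (2.2)
$$32^{-p}\frac{k}{p(k-p)}\Lambda_p(f_J)\le\frac{2E(T^p)}{p(1-p)},$$
which implies (ii). ∎

## 3. A minimal supply.

We show in this section that the bound $c(f)$ is reached whenever (H) holds. The coordinates are added one at a time to a large pool of independent terms, which is shuffled after each addition. The positions of the earlier coordinates are thus forgotten, and the conditional density of the next one is close to its marginal density. When the vector is complete we take it out, and the pool can serve again.

For a function $h$ on $I^k$ and $x\in I^s$, $s\ge k$, let $Uh(x)$ be the average of $h(x_\pi)=h(x_{\pi(1)},\dots,x_{\pi(k)})$ over all injections $\pi:[k]\to[s]$. If $h$ is a density, then $Uh$ is the density obtained by shuffling a vector of density $h$ with $s-k$ independent terms of distribution $m$.

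We need a statement of the type of the Hsu–Robbins theorem [6]. Its proof is at the end of the section.

**LEMMA 1.** *Let $k\ge1$, and let $h$ be a density on $I^k\times I$ satisfying* (H). *Let $h_0$ be its last one-dimensional marginal. Let $X_0,X_1,\dots$ be independent of distribution $m$, and put*
$$V_s=U[h(\cdot,X_0)](X_1,\dots,X_s).$$
*Then for every $\eta>0$,*
$$\sum_{s\ge k}E\bigl(|V_s-h_0(X_0)|-\eta\bigr)^+<\infty .$$

**THEOREM 3.** *If $f$ satisfies* (H), *there is a sequential supply of $f$ with $T_j/j\to c(f)$ almost surely.*

**PROOF.** Since $m$ has no atoms, some function of $X_1$ is uniform on $[0,1]$. Its digits give infinitely many independent uniform variables. We set $X_1$ aside and use these for all the random choices below.

*Drawing one term.* Any density $g$ on $I$ can be drawn from finitely many terms. Write $g=\sum_{r\ge0}\min((g-r)^+,1)$, choose a summand with probability equal to its integral, and use rejection.

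For $b>1$ we define a *$b$-draw* of $g$ as follows. Put $\alpha=\int(g-b)^+dm$. A trial reads a new term $y$ and accepts it with probability $\min(g(y),b)/b$. If $y$ is not accepted, we declare an *accident* with probability $\alpha/(b-1+\alpha)$, and otherwise make a new trial. After an accident we draw from $(g-b)^+/\alpha$ by the preceding method.

A trial ends in acceptance with probability $(1-\alpha)/b$, and in an accident with probability $\alpha/b$. Hence the term obtained has density $g$, and an accident occurs with probability $\alpha$. The number of trials is geometric with mean $b$, whatever $g$ may be.

*One round.* Let $F_n$ be the average of $f$ over all permutations of its arguments. Let $F_k$ be its $k$-dimensional marginal, with $F_0=1$. These densities satisfy (H), and $F_1\le c(f)/n$ almost everywhere.

A round with parameters $(t,\varepsilon)$ uses $b=c(f)/n+\varepsilon$, and starts with a pool of $t$ terms having distribution $m^t$. For $k=0,\dots,n-1$, given the present pool $x\in I^{t+k}$, we make a $b$-draw of the density
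$$g(y)=\frac{U[F_{k+1}(\cdot,y)](x)}{UF_k(x)} .$$
We add the term obtained to the pool, and shuffle.

If $x$ has density $UF_k$, the pair $(x,y)$ has density $U[F_{k+1}(\cdot,y)](x)$, and after shuffling the density is $UF_{k+1}$. So the final pool $x\in I^{t+n}$ has density $UF_n=Uf$.

Now choose an injection $\pi:[n]\to[t+n]$ with probability proportional to $f(x_\pi)$. Remove $x_\pi$ from the pool and deliver it. The joint density of $(\pi,x)$ is a constant multiple of $f(x_\pi)$. Hence the vector delivered has density $f$, and the remaining pool is independent of it, with distribution $m^t$.

By induction, after any number of rounds the pool has a product distribution, conditionally on all the vectors delivered. This stays true if new terms are added to it between rounds. Successive rounds therefore give a sequential supply of $f$.

*Accidents.* There is no accident at step $k=0$. At step $k\ge1$ the probability of one is $E(V-bW)^+$. Here $V$ is the variable $V_{t+k}$ of Lemma 1 for $h=F_{k+1}$, and $W=UF_k(X_1,\dots,X_{t+k})$. With $\eta=\varepsilon/(1+b)$ we have
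$$(V-bW)^+\le\bigl(|V-F_1(X_0)|-\eta\bigr)^++b\bigl(|W-1|-\eta\bigr)^+ .$$
Now $W-1$ is the integral of $V-F_1(X_0)$ with respect to $X_0$. By Jensen's inequality,
$$E(V-bW)^+\le(1+b)\,E\bigl(|V-F_1(X_0)|-\eta\bigr)^+ .$$
Let $\delta(t,\varepsilon)$ be the expected number of accidents in a round. Lemma 1 shows that $\sum_t\delta(t,\varepsilon)<\infty$ for every $\varepsilon>0$.

*The schedule.* Choose integers $1=t_1<t_2<\cdots$ such that
$$r\sum_{t\ge t_r}\delta(t,1/r)\le2^{-r}\qquad(r\ge2).$$
Start with a pool of one term. When the pool has size $t$, with $t_r\le t<t_{r+1}$, play $r$ rounds with parameters $(t,1/r)$, and then add one new term to the pool.

The expected total number of accidents is finite. So almost surely they consume only finitely many terms. The size of the pool at round $j$ is $o(j)$. Apart from $X_1$, the other terms read in the first $j$ rounds are the trials of $nj$ draws. Their numbers are independent geometric variables whose means tend to $c(f)/n$. Kolmogorov's strong law gives $T_j/j\to c(f)$. ∎

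**PROOF OF LEMMA 1.** Write $h=h(x,y)$, with $x\in I^k$. For nonempty $L\subset[k]$, let $h_L$ be the marginal of the variables $(x_L,y)$, regarded as a function on $I^{k+1}$. Put
$$A=\|h_0\|_\infty,\qquad w=1+\sum_L h_L^{1/|L|}.$$
Condition (H) says that $A<\infty$ and that $\int h\,h_L^{1/|L|}=\int h_L^{1+1/|L|}<\infty$. Thus
$$\int(h+A)\,w\,dm^{k+1}<\infty. \tag{3.1}$$

Fix $s$, and put $h'=h\mathbf 1_{\{w\le s\}}$. Define $h'_0$ and $V'_s$ from $h'$ as $h_0$ and $V_s$ were defined from $h$. Then
$$E\bigl(|V_s-h_0(X_0)|-\eta\bigr)^+\le2\int_{w>s}h\,dm^{k+1}+\eta^{-3}E\bigl(V'_s-h'_0(X_0)\bigr)^4 .$$
The first term is summable in $s$ by (3.1). Let $\sigma=\min(1,w/s)$, so that $\sum_s\sigma^2\le3w$. By (3.1) again, it is enough to prove
$$E\bigl(V'_s-h'_0(X_0)\bigr)^4\le C\int(h+A)\,\sigma^2\,dm^{k+1}, \tag{3.2}$$
where $C$ depends only on $k$ and $A$.

Fix $X_0=y$ with $h_0(y)\le A$, and put $G=h'+A$, so that $|h'-h'_0|\le G$. On $\{w\le s\}$ we have $\sigma\ge\sigma^{|L|}\ge s^{-|L|}h_L$. Everywhere we have $\sigma\ge1/s\ge s^{-|L|}$. Hence, for every nonempty $L$ and every value of $x_L$,
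$$s^{-|L|}\int G\,\sigma^{-1}\prod_{i\notin L}m(dx_i)\le1+A. \tag{3.3}$$

Consider $q$ injections $\pi_1,\dots,\pi_q$ from $[k]$ to $[s]$. Join two of them if their ranges meet. Suppose that the resulting graph is connected, and that the ranges cover $v$ indices in all. Let $G_i$ and $\sigma_i$ be the values of $G$ and $\sigma$ at $(X_{\pi_i},y)$. We claim that
$$s^{v-qk}\,E\prod_{i\le q}G_i\le q(1+A)^{q-1}\int G\,\sigma^{q-1}\,m^k(dx). \tag{3.4}$$
Indeed, by considering the largest $\sigma_i$, we see that
$$\prod_iG_i\le\sum_iG_i\,\sigma_i^{q-1}\prod_{l\ne i}G_l\,\sigma_l^{-1}.$$
For the $i$th term, list the injections starting from $\pi_i$, so that each range meets the union of the earlier ones. Let $L_l$ be the set of positions which $\pi_l$ sends into that union. Then $\sum_{l\neq i}|L_l|=qk-v$. Integrating out the new variables of each injection, from the last to the second, and using (3.3), we obtain (3.4).

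Now expand the conditional fourth moment as an average over quadruples of injections. A quadruple whose graph has an isolated vertex contributes zero. In every other case the graph is connected, or consists of two disjoint edges.

Up to a permutation of $[s]$, the number of types of quadruples is bounded in terms of $k$. A type covering $v$ indices occurs at most $s^v$ times, and there are at least $(s/k)^{4k}$ quadruples in all. By (3.4), the conditional fourth moment is at most a constant times
$$\int G\sigma^3\,m^k(dx)+\Bigl(\int G\sigma\,m^k(dx)\Bigr)^2\le(1+2A)\int G\sigma^2\,m^k(dx).$$
Here we used Schwarz's inequality and $\int G\,m^k(dx)\le2A$. Integration in $y$ gives (3.2). ∎

**REMARK 3.1.** Suppose that (H) holds and that all the one-dimensional marginals are $m$. Then $c(f)=n$, and the supply of Theorem 3 uses all but $o(t)$ of the first $t$ terms.

**REMARK 3.2.** The convergence in Theorem 3 need not hold in mean. In Example 5.2, every sequential supply has $E(T_1)=\infty$.

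## 4. An element of $S(f)$.

We return to a single vector, for which no pool is available.

**THEOREM 4.** *Let $0<p\le1$, and suppose that all the $\Lambda_p(f_J)$ are finite. There is $T$ in $S(f)$ such that*
$$E(T^p)\le C\sum_{J\ne\emptyset}\Lambda_p(f_J),$$
*where $C$ depends only on $n$ and $p$.*

With Theorem 2 this gives the following.

**COROLLARY.** *For $0<p<1$, the set $S(f)$ contains a $T$ with $E(T^p)<\infty$ if and only if $f_J\in L^{k/(k-p),1}$ for all nonempty $J$, where $k=|J|$.*

As in Section 3, random choices cost only the term $X_1$, and we use them freely. We write $|u|$ for the integral of a nonnegative function $u$. The first step is the usual second moment argument for spread measures.

**LEMMA 2.** *Let $t\ge1$, and let $g$ be a density on $I^n$ with $g_J\le t^{|J|}$ for all $J$. There is a function $0\le v\le g$, with $|v|\ge1/12$, such that the density $v/|v|$ can be built with $E(T)\le24n^2t$.*

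**PROOF.** Read $n$ groups of $s=\lceil nt\rceil$ terms. Let $Z$ be the average of $g(\xi)$ over the $s^n$ vectors $\xi$ whose $i$th coordinate comes from the $i$th group. Then $E(Z)=1$ and, with $g_\emptyset=1$,
$$E(Z^2)\le\sum_{J\subset[n]}s^{-|J|}\int g_J^2\,dm^{|J|}\le(1+t/s)^n<3 .$$
If $Z\le6$, select each $\xi$ with probability $g(\xi)/(6s^n)$. With the remaining probability, or if $Z>6$, select nothing. The defective density $v$ of the selected vector is at most $g$, and
$$|v|=E(Z;\,Z\le6)/6\ge1/12 .$$
Repeat with new terms until a vector is selected. Each attempt reads at most $2n^2t$ terms. ∎

**PROOF OF THEOREM 4.** Say that $u\ge0$ is built *at cost $\gamma$* if the density $u/|u|$ is built with $|u|\,E(T^p)\le\gamma$. A countable sum of such functions is built at the sum of their costs: one first chooses a summand at random, in proportion to its integral. We shall decompose $f$ accordingly.

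Let $\mathscr J$ be the family of sets with $|J|>p$. It contains all nonempty sets, except the singletons when $p=1$. Put $\varphi=\sum_{J\in\mathscr J}\varphi_J$. For $0<\alpha\le1$, let $t(\alpha)$ be the least $t\ge1$ such that $\varphi(t)\le\alpha/2$.

*One step.* Suppose that a part $u\le f$ remains to be built. Put $\alpha=|u|>0$ and $t=t(\alpha)$.

For $J\in\mathscr J$, the set $\{f_J>\alpha t^{|J|}\}$ has measure at most $t^{-|J|}$. Otherwise a subset of it would show that $\varphi_J(t)\ge\alpha$. Hence its mass under $f_J$ is at most $\varphi_J(t)$. Let $u'$ be equal to $0$ at the points $y$ where $f_J(y_J)>\alpha t^{|J|}$ for some $J\in\mathscr J$, and to $u$ elsewhere. Then
$$|u'|\ge\alpha/2,\qquad u'_J\le\alpha t^{|J|}\quad(J\in\mathscr J). \tag{4.1}$$

Put $H_i=\{x\in I:\ u'_i(x)>\alpha t\}$. These sets are empty when $p<1$. Write
$$u'=u^0+u^1+\dots+u^n.$$
Here $u^i$, for $i\ge1$, is the restriction of $u'$ to the points where $i$ is the first index with $y_i\in H_i$, and $u^0$ is the rest. Thus $u^0_J\le\alpha t^{|J|}$ for every nonempty $J$.

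If $|u^0|\ge\alpha/4$, apply Lemma 2 to $u^0/|u^0|$, with $4t$ in place of $t$. We get $v\le u^0$ with $|v|\ge\alpha/48$. By Jensen's inequality it is built at cost $\alpha(96n^2t)^p$. If $|u^0|<\alpha/4$, put $v=0$; in that case $|u^1|+\dots+|u^n|\ge\alpha/4$.

The new remainder is $u-v-u^1-\dots-u^n$. In both cases its integral is at most $47\alpha/48$.

*Summation.* Iterate, starting from $u=f$, and give the subscript $r$ to the objects of step $r$. The remainders tend to $0$ in $L^1$, so
$$f=\sum_rv_r+\sum_r\sum_{i\ge1}u^i_r\qquad\text{almost everywhere.}$$
Since $\alpha_r\le48(\alpha_r-\alpha_{r+1})$ and $t(\cdot)$ is nonincreasing, (2.2) gives
$$\sum_r\alpha_rt_r^p\le48\int_0^1t(\alpha)^p\,d\alpha\le48\Bigl(1+2p\int_1^\infty\varphi(t)\,t^{p-1}dt\Bigr)\le C\sum_J\Lambda_p(f_J). \tag{4.2}$$
This bounds the cost of $\sum v_r$, and ends the proof for $p<1$.

*The case $p=1$.* It remains to build $\sum_{r,\,i\ge1}u_r^i$. We use induction on $n$. Let $\psi_{r,i}$ be the $i$th marginal of $u_r^i$, and put
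$$\psi=\sum_{r,i}\psi_{r,i}\le f_1+\dots+f_n .$$
Draw a term $x$ from $\psi/|\psi|$ by rejection. This costs $\|\psi\|_\infty\le\sum_i\Lambda_1(f_i)$, and if $n=1$ we have finished.

If $n>1$, choose $(r,i)$ with probability $\psi_{r,i}(x)/\psi(x)$ and take $x$ as the $i$th coordinate. Let $q$ be the section of $u_r^i$ at $y_i=x$. Build the other coordinates from $q$ by the induction hypothesis. All the constructions are given by explicit integrals, so they are measurable in $x$.

Let $a_{r,i}$ be the $i$th marginal of $u'_r$. The section $q$ vanishes unless $a_{r,i}(x)>\alpha_rt_r$. By (4.1), for nonempty $J\subset[n]\setminus\{i\}$ with $|J|=k$,
$$q_J\le a_{r,i}(x)\,t_r^k,\qquad |q|\le a_{r,i}(x).$$
Markov's inequality now gives
$$\Lambda_1(q_J)\le k\,\|q_J\|_\infty^{1/k}\,|q|^{1-1/k}\le k\,t_r\,a_{r,i}(x).$$
Since $\int a_{r,i}\,dm\le\alpha_r$, the other coordinates cost at most $C\sum_r\alpha_rt_r$ in all. We conclude by (4.2). ∎

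## 5. Examples.

In this section $n\ge2$.

**EXAMPLE 5.1.** Let $m$ be the standard normal distribution, and let $f\,dm^n$ be $N(0,\Sigma)$, where $\Sigma$ is a nonsingular correlation matrix. Then $f_i=1$. For $q>1$, a Gaussian integration shows that $f_J\in L^q$ if and only if the largest eigenvalue of the submatrix $\Sigma_J$ is less than $q/(q-1)$.

For $k=|J|\ge2$ and $q=k/(k-1)$, this bound is $k$, which is the trace of $\Sigma_J$. So (H) holds for every nonsingular $\Sigma$, and there is a supply with $T_j/j\to n$. With any larger exponent, the condition would fail for some $\Sigma$.

For a fixed $\Sigma$ the inequality is strict. Hence $f_J\in L^q$ for some $q>k/(k-1)$, and $\Lambda_1(f_J)<\infty$. By Theorem 4, a single vector can be built with $E(T)<\infty$.

This cannot be done by building the coordinates one after another from new terms, even for $n=2$. If the correlation is $\rho\ne0$, the second coordinate then costs at least
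$$\|f(y_1,\cdot)\|_\infty=(1-\rho^2)^{-1/2}e^{y_1^2/2},$$
which has infinite mean.

**EXAMPLE 5.2.** Let $I=\mathbb R/\mathbb Z$ with Lebesgue measure, let $h$ be a density on $I$, and let
$$f(y)=h(y_1+\dots+y_n).$$
All the proper marginals equal $1$. So $c(f)=n$, and (H) means that $h\in L^{n/(n-1)}$.

The proof of Theorem 1(ii) uses here only the sums of the coordinates. We therefore have a complete long-run answer to Von Neumann's problem when the function applied is addition modulo $1$. Independent variables of density $h$ can be obtained at a linear rate, as sums of disjoint groups of $n$ random numbers, if and only if $h\in L^{n/(n-1)}$. In that case the proportion of numbers wasted can be made to tend to zero.

For this $f$, the sufficient condition of Theorem 4 for a finite mean is also necessary:
$$\Lambda_1(f)\le2E(T)\qquad\text{for all }T\in S(f). \tag{5.1}$$
Indeed, the maximum defining $\varphi_{[n]}(t)$ is attained on a set $B=\{y:\sum y_i\in B_0\}$ with $m(B_0)\le t^{-n}$. At most $l^n-(l-1)^n$ tuples of distinct indices have largest index $l$. Given $\mathscr F_{l-1}$, each of the corresponding vectors lies in $B$ with probability $m(B_0)$. Since $\{T\ge l\}\in\mathscr F_{l-1}$,
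$$\varphi_{[n]}(t)\le P(T>t)+t^{-n}E\bigl[\min(T,t)^n\bigr]\le2E\bigl[\min(1,T/t)^n\bigr].$$
Integration in $t$, with (2.2), gives (5.1).

Take $h(x)$ proportional to $x^{-(n-1)/n}/\log(2/x)$ on $(0,1)$. Then (H) holds, but $\Lambda_1(f)=\infty$. Every rule for one vector has infinite mean, and yet there is a sequential supply with $T_j/j\to n$.

**EXAMPLE 5.3.** Let $I=(\mathbb R/\mathbb Z)^2$, with points $y=(a,b)$. Let $w\ge1$ be an integrable function on $\mathbb R/\mathbb Z$. Take $y_1=(a_1,b_1)$ uniform. Given $y_1$, take $y_2,\dots,y_n$ independent and uniform on the strip
$$\{(a,b):\ a-a_1\in[0,1/w(b_1))\}.$$
Rejection builds this vector with $E(T)\le2+(n-1)\int w$.

Its density satisfies $f(Y)=w(b_1)^{n-1}$. This variable can have any distribution on $[1,\infty)$ with a finite moment of order $1/(n-1)$. So a finite mean forces no more integrability on $f$ than is stated in Theorem 2(i).

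**REMARK 5.4.** In Example 5.3 take $n=2$, so that $f_1=f_2=1$. Choose $w$ so that the measure of $\{w>s\}$ is asymptotic to $1/(s\log^2s)$. Then $\Lambda_1(f)=\infty$, although $S(f)$ contains a time of finite mean.

Now choose $h$ in Example 5.2 with the same distribution under $m$ as this $f$ has under $m^2$. The two densities are equally distributed, and both have uniform marginals. By (5.1), the second admits no time of finite mean. Hence no condition on the distributions of the $f_J$ alone can characterize $E(T)<\infty$, whereas such conditions do characterize both the existence of a linear supply and the finiteness of moments of order $p<1$.
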